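# The Capacity of Multi-Layer Networks with Matrix-Valued Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noisy multi-layer network with rotationally invariant weights, whose signals are $N\times d$ matrices and whose activations act row-wise. We ask how much information the output can retain about the input when the activations are chosen as well as possible under an energy constraint. In the limit $N\to\infty$ followed by $d\to\infty$, the answer is given exactly by a scalar recursion over the layers, for every depth and all weight spectra. With $d$ fixed, the information decays exponentially in the depth $L$ for every choice of activations. With many columns it decays as $\kappa/L$, with $\kappa$ explicit. For orthogonal weights, linear activations are exactly optimal when $d=1$ or the network is shallow, while nonlinear ones carry about 35% more in the deep limit. The method also gives the limiting capacity per antenna of the layered Rayleigh-fading relay network at every signal-to-noise ratio.

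## I. Introduction

Take a stochastic network with $L$ linear layers,
$$
\begin{aligned}
Y_\ell&=W_\ell X_{\ell-1}+\Xi_\ell, &&\ell=1,\dots,L,\\
X_\ell&=\phi_\ell(Y_\ell+B_\ell,\ \Xi'_\ell), &&\ell=1,\dots,L-1 .
\end{aligned}\tag{1}
$$
The signals lie in $\mathbb R^{N\times d}$, the weights $W_\ell$ are random $N\times N$ matrices, and $\Xi_\ell$ has i.i.d. standard Gaussian entries. The input $X_0$, the biases $B_\ell$ and the activation noises $\Xi'_\ell$ have i.i.d. rows. The input, weights, biases and noises are mutually independent. Each $\phi_\ell$ applies one measurable map to every row. An observer knows the weights $W$ and biases $B$, sees $Y_L$, and wants to infer $X_0$.

This is the model of Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1], with equal widths and white noise. For given activations, they predict the error of their ML-Mat-VAMP algorithm as $N\to\infty$. In their model an activation sees $d$ numbers at once, so it can act as a code of block length $d$. It never sees the weights that mixed those numbers, however. Can such activations protect the input against the noise that accumulates with depth, and by how much?

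Call a choice of the row laws and row maps a *design*. A design is *admissible* if it uses unit energy per entry:
$$
\lim_{N\to\infty}\mathbb E\Big(\tfrac1{Nd}\|X_\ell\|^2-1\Big)_+=0,\qquad \ell=0,\dots,L-1. \tag{2}
$$
Our problem is to find the capacity
$$
C_d:=\sup_{\text{admissible designs}}\ \limsup_{N\to\infty}\ \frac1{Nd}I(X_0;Y_L\mid W,B). \tag{3}
$$

Information in deep networks has mostly been studied for given activations, through replica formulas [2] or contraction inequalities [3]. Chains with freely chosen processors are treated in [4], [5], but those processors know the channel.

The closest results concern relay networks, in which rows are relays and columns are time slots. Quantize-map-and-forward [6] and noisy network coding [7] give achievable rates. Kolte, Özgür and El Gamal [8] determined the capacity of a fading network with $n$ relays per layer to within $n\log L+n$. Rates of the type appearing in our recursion were obtained for one layer of relays in [9], and quantization schemes for several layers are studied in [10]. The gain from bursty transmission is also known [12]. The explicit Gaussian converses in [9], [11] assume Gaussian signalling and relays that do not know the codebook. They cannot be iterated through (1), since a hidden layer need not be Gaussian. For a fixed channel, non-Gaussian signalling can in fact do better [9].

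The main contribution of this paper is an exact formula for $\lim_{d\to\infty}C_d$. The upper bound rests on a one-layer inequality that holds for every input law and all downstream processing. It combines Haar invariance with the Fisher-information method of the Gaussian CEO problem [13], [11]. The lower bound uses random tables as in [6], [7]. Those works let the block length grow in a fixed network. Here the network grows first, so the loss must be controlled uniformly in $N$.

*Notation.* Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathsf H$ and $\mathsf h$ for entropy and differential entropy, and $\mathrm{Wass}_q$ for the Wasserstein distance. When a linear map acts on $N\times d$ matrices, we regard them as vectors in $\mathbb R^{Nd}$.

## II. Example Applications

### A. Limits on Multi-Layer Inference

Suppose $X_0$ is standard Gaussian, as for a generative prior evaluated on $d$ latent vectors. By the Gaussian rate-distortion bound, every estimator in every admissible network satisfies
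$$
\liminf_{N\to\infty}\tfrac1{Nd}\mathbb E\|\widehat X_0-X_0\|^2\ge e^{-2C_d}.
$$
An upper bound on $C_d$ therefore limits ML-Mat-VAMP and exact Bayesian inference for all activations at once.

### B. Layered Relay Networks

In the network of [8], a source and a destination with $n$ antennas each are separated by $L-1$ layers of $n$ single-antenna relays. Each layer hears only the previous one, in $\mathcal{CN}(0,1)$ noise. The gains are i.i.d. $\mathcal{CN}(0,1)$, are redrawn in every time slot, and are known only to the destination. We give each antenna average power $s/n$ and write $C^{\rm relay}_n$ for the Shannon capacity per time slot. This is a complex version of (1) in which each column has its own weights.

## III. The Capacity Recursion

### A. Definition

Let $\mu_\ell$ be the limiting law of the squared singular values of $W_\ell$, and put
$$
\psi_\ell(t)=\tfrac12\int\log(1+t\lambda)\,\mu_\ell(d\lambda),\qquad c(\beta)=-\tfrac12\log(1-\beta).
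$$
For $r\ge0$ and $1\le d\le\infty$, define
$$
F_{\ell,d}(r)=\sup\ \min\big\{\mathbb E\psi_\ell(p\beta),\ r-\mathbb Ec(\beta)\big\}. \tag{4}
$$
The supremum is over random pairs $(p,\beta)$ with $0\le p\le d$, $\mathbb Ep\le1$ and $0\le\beta\le1$. The map $F_{\ell,d}$ is nondecreasing and 1-Lipschitz, and $0\le F_{\ell,d}(r)\le r$. The recursion runs backward from the output:
$$
r_{L-1}=\psi_L(1),\qquad r_{\ell-1}=F_{\ell,d}(r_\ell),\qquad R_d:=r_0. \tag{5}
$$

Here $r_\ell$ is the information per entry that the later layers can deliver about $X_\ell$. A column has energy $p$ and is passed on with fidelity $\beta$. It conveys $\psi_\ell(p\beta)$ nats about the signal, and spends a further $c(\beta)$ nats describing the noise of the layer.

### B. Table Activations

The activations that attain (5) are look-up tables. A table is a list of pairs $(z,x)$ of vectors in $\mathbb R^d$, called *points* and *marks*. The activation rescales its input, finds a nearby point, and outputs the corresponding mark. Marks are Gaussian and independent of the points. The bias in one spare column determines which table a row uses. Appendix D gives the details.

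## IV. Capacity in the Large System Limit

### A. Assumptions on the Weights

As in [1], we take $W_\ell=V_\ell S_\ell V'_\ell$ with $V_\ell,V'_\ell$ Haar orthogonal and $S_\ell$ diagonal, all independent. Let $\mu_{\ell,N}$ be the empirical law of the diagonal of $S_\ell^2$. We assume
$$
\mathbb E\|W_\ell\|_{\rm op}^4\le\Lambda^2,\qquad \mathbb E\,\mathrm{Wass}_1(\mu_{\ell,N},\mu_\ell)\to0,\qquad \mu_\ell\ne\delta_0 .
$$
This covers scaled orthogonal weights and i.i.d. Gaussian weights. Throughout, $K$ denotes a constant that depends only on $\Lambda$ and may change from line to line.

### B. Main Results

**Theorem 1.** *For all $L$ and $d$,*
$$
R_\infty-\frac{KL}{\sqrt d}\ \le\ C_d\ \le\ R_d\ \le\ R_\infty .
$$
*In particular, $C_\infty:=\lim_{d\to\infty}C_d$ exists and equals $R_\infty$.*

The lower bound holds with $\liminf$ in (3) and uses deterministic activations. The upper bound remains true for inputs with dependent rows, and for activations that process the whole matrix jointly. So for large $d$, nothing is lost by acting row-wise.

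**Theorem 2.** *Let all layers have the same law $\mu$, with mean $s$.*

*(a) As $L\to\infty$,*
$$
L\,C_\infty\to\kappa:=2\max_{t>0}\frac{\psi(t)^2}{t}.
$$

*(b) For finite $d$, $C_d\le\psi(1)\big(\frac{sd}{1+sd}\big)^{L-1}$. Moreover, $LC_d\to0$ whenever $d=o(L)$.*

Thus columns turn exponential decay into harmonic decay, and at least of order $L$ columns are needed to do so. For orthogonal weights we can also compare with linear activations. Let $C_d^{\rm lin}$ be (3) restricted to $X_\ell=Y_\ell\Theta_\ell$, with arbitrary $d\times d$ matrices $\Theta_\ell$.

**Theorem 3.** *Let $W_\ell=\sqrt s\,V_\ell$ and $\eta=s/(1+s)$.*

*(a) If $d=1$, or if $\eta^L\ge4/5$, then $C_d=-\frac12\log(1-\eta^L)$. This value is attained by a standard Gaussian input and $\phi_\ell(y)=y/\sqrt{1+s}$.*

*(b) As $L\to\infty$, $L\sup_dC_d^{\rm lin}\to\frac s2(\log2)^2$, which is strictly less than $\kappa$.*

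The last result replaces the additive gap of [8] by an equality in the limit of many relays.

**Theorem 4.** *For every $s>0$ and every $L$, $\lim_{n\to\infty}C_n^{\rm relay}/(2n)=R_\infty$, where each $\mu_\ell$ is the Marchenko–Pastur law with ratio one and mean $s$.*

## V. Numerical Examples

For orthogonal weights, $\psi(t)=\frac12\log(1+st)$. For i.i.d. $\mathcal N(0,s/N)$ weights, $\psi(t)=\log w-\frac{w-1}{2w}$, where $w\ge1$ solves $w(w-1)=st$. Evaluating the constants in Theorems 2 and 3 gives the following values.

| Weights | Activations | Information per entry ($d\to\infty$, then $L\to\infty$) |
|---|---|---|
| Orthogonal | best linear | $0.2402\,s/L$ |
| Orthogonal | best overall | $0.3238\,s/L$ |
| Gaussian | best overall | $0.2029\,s/L$ |

With orthogonal weights and $s=100$, Theorem 3(a) shows that the rescaled identity is optimal up to depth 22, for every $d$. The asymptotically optimal deep design is quite different. A layer with $m$ layers ahead of it uses a fraction of order $s/m$ of the columns. The signal spreads over more columns as it advances, which makes room for the noise it has collected.

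## Conclusions

The largest amount of information that a wide matrix-valued network with many columns can carry is given by a scalar recursion, and it decays like $1/L$. Two questions remain open. Outside Theorem 3(a), we bound $C_d$ at finite $d$ but do not determine it. Also, our tables are discontinuous and exponentially large in $d$, and we do not know whether ML-Mat-VAMP can extract the information they preserve.

## Appendix A. Standard Inequalities

We use three published results.

**(S1) Stam's inequality** [15], after a linear change of variables. Let $f$ be a density on $\mathbb R^n$ with finite second moment, $\sqrt f\in H^1$, and Fisher information matrix $J(f)$. Then $\mathsf h(f)\ge\frac n2\log(2\pi e)-\frac12\log\det J(f)$.

**(S2) Concentration** [16, Thm. 5.17]. If $f$ is $a$-Lipschitz on $SO(N)^2$ for the Frobenius metric, then under Haar measure $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-(N-2)t^2/(24a^2)}$.

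**(S3) Horn's inequality** [17, §3.3]. Let $\sigma_j$ denote singular values in decreasing order. If $x\mapsto f(e^x)$ is increasing and convex, then $\sum_jf(\sigma_j(T_1\cdots T_m))\le\sum_jf(\prod_i\sigma_j(T_i))$.

We also use $\log\det(I+P+P')\le\log\det(I+P)+\operatorname{tr}P'$ for $P,P'\succeq0$.

## Appendix B. Proof of the Upper Bound in Theorem 1

The bound follows from a general one-layer inequality, proved in Appendix C. Split the $d$ columns into groups of size $k$. Let $\mathcal W$ multiply each group by its own independent copy of a weight matrix from Section IV-A. Model (1) has $k=d$, and the relay network has $k=1$.

**Theorem 5.** *Let $N\ge4k$. Let $X$, $\mathcal W$ and $\Xi$ be independent, and suppose $\rho=\|X\|^2/(Nd)$ has mean at most $2$. Let $U$ be obtained from $Y=\mathcal WX+\Xi$ by any Markov kernel. Then there is a random pair $(p,\beta)$ with $0\le p\le d\rho$, $\mathbb E[p\mid\rho]=\rho$ and $0\le\beta\le1$ such that*
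$$
\tfrac1{Nd}I(X;U\mid\mathcal W)\le\mathbb E\psi(p\beta)+K\sqrt{k/N}+\mathbb E\,\mathrm{Wass}_1(\mu_N,\mu), \tag{6}
$$
$$
\tfrac1{Nd}I(X;U\mid\mathcal W)+\mathbb Ec(\beta)\le\tfrac1{Nd}I(Y;U). \tag{7}
$$

To apply it, put
$$
U_\ell=(Y_L,W_{\ell+1},\dots,W_L,B_\ell,\dots,B_{L-1}),\qquad i_{\ell-1}=\tfrac1{Nd}I(X_{\ell-1};U_\ell\mid W_\ell).
$$
The earlier weights are averaged out in this definition. Given $Y_\ell$, the variable $U_\ell$ is independent of $(X_{\ell-1},W_\ell)$. For $\ell<L$, independence and data processing give
$$
I(Y_\ell;U_\ell)\le I(Y_\ell,B_\ell;U_{\ell+1},W_{\ell+1})\le I(X_\ell;U_{\ell+1},W_{\ell+1})=Nd\,i_\ell .
$$
Apply Theorem 5 to layer $\ell$, and replace $p$ by $p/\max(1,\rho)$. The new pair is allowed in (4). Since $\psi_\ell$ is Lipschitz, (2) shows that $\mathbb E\psi_\ell(p\beta)$ changes by $o(1)$. Hence
$$
i_{\ell-1}\le F_{\ell,d}(i_\ell)+o(1).
$$
For the last layer, (6) and concavity give $i_{L-1}\le\psi_L(1)+o(1)$. Each $F_{\ell,d}$ is monotone and Lipschitz, so $\limsup i_0\le R_d$. Finally, $Nd\,i_0=I(X_0;Y_L\mid W,B)$, and $R_d\le R_\infty$ by monotonicity. ∎

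## Appendix C. Proof of Theorem 5

### C.1 Reduction to a Gaussian variable

Let $V_jS_jV'_j$ be the matrix acting on column $j$, and let $\widetilde X$ have columns $V'_jX_{:j}$. Let $\mathcal V$ multiply column $j$ by $V_jS_j$, so that $A:=\mathcal WX=\mathcal V\widetilde X$. Then
$$
I(X;U\mid\mathcal W)\le I(X,V';U\mid V,S)=I(\widetilde X;U\mid V,S).
$$
Let $G$ be the list of the $k\times k$ Gram matrices of the groups of $X$. Diagonalize each as $NQ\operatorname{diag}(p_j)Q^{\mathsf T}$. This defines $p_1,\dots,p_d$, with sum $d\rho$. By the invariance of $V'$, each group of $\widetilde X$ can be represented as
$$
\sqrt N\,O(Z)\operatorname{diag}(\sqrt{p_j})\,Q^{\mathsf T},\qquad O(Z)=Z(Z^{\mathsf T}Z)^{-1/2}.
$$
Here each group has its own standard Gaussian $N\times k$ matrix $Z$, independent of $(G,V,S)$. We also write $Z$ for the collection of these matrices. The chain rule gives
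$$
I(X;U\mid\mathcal W)\le I(G;U\mid V,S)+I(Z;U\mid G,V,S). \tag{8}
$$
The first term is at most $I(G;Y\mid Z,V,S)$. Given $(Z,V,S)$, the matrix $A$ lies in a known space of dimension $dk$. Also $\mathbb E\|A\|^2\le2\Lambda Nd$. The Gaussian channel bound and $\log(1+x)\le\sqrt x$ yield
$$
I(G;U\mid V,S)\le\tfrac{dk}2\log(1+2\Lambda N/k)\le Kd\sqrt{kN}. \tag{9}
$$

From now on we condition on $(G,S)$. Multiplying each group of $Y$ on the right by $Q$ preserves the law of the noise, so we may take $Q=I$.

### C.2 Information spent on the noise

Define
$$
\widehat\Xi=\mathbb E[\Xi\mid U,A],\qquad \mathsf J(a)=\mathbb E[\widehat\Xi\,\widehat\Xi^{\mathsf T}\mid A=a],\qquad \beta_j=\tfrac1N\mathbb E\|\widehat\Xi_{:j}\|^2 .
$$
The $Nd\times Nd$ matrix $\mathsf J(a)$ satisfies $0\preceq\mathsf J(a)\preceq I$. We take $(p,\beta)=(p_j,\beta_j)$ for a uniformly random column $j$.

The entries of $\Xi$ are independent of each other and of $A$. The Gaussian rate-distortion bound and the convexity of $c$ therefore give
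$$
I(Y;U\mid A)=I(\Xi;U,A)\ge\sum_{i,j}c(\mathbb E\widehat\Xi_{ij}^2)\ge N\sum_jc(\beta_j).
$$
Now average over $(G,S)$, which is independent of $(Y,U)$ given $A$. Since $I(X;U\mid\mathcal W)\le I(A;U)$ and $I(Y;U)=I(A;U)+I(Y;U\mid A)$, we obtain (7).

### C.3 The derivative of the polar factor

Let $\sigma_1,\dots,\sigma_k$ be the singular values of one group's $Z$. The derivative $O'$ of $O$ is self-adjoint. Its nonzero eigenvalues are $1/\sigma_i$, each with multiplicity $N-k$, and $2/(\sigma_i+\sigma_j)$ for $i<j$. The inverse Wishart mean and Jensen's inequality give
$$
\mathbb E\|O'\|^2\le N\,\mathbb E\sum_i\sigma_i^{-2}=\frac{Nk}{N-k-1},\qquad \mathbb E\operatorname{tr}O'\ge\frac{(N-k)k}{\sqrt N}.
$$
Therefore
$$
\mathbb E\|\sqrt N\,O'-I\|^2\le\frac{Nk(k+1)}{N-k-1}+2k^2\le6k^2 .
$$
By symmetry, each of the $k$ output columns contributes at most $6k$.

Let $\mathcal D$ be the Jacobian of $Z\mapsto\widetilde X$, and let $\mathcal D_0$ multiply column $j$ by $\sqrt{p_j}$. With $\Gamma=\sum_jp_j\|S_j\|_{\rm op}^2$, we conclude that
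$$
\mathbb E\|\mathcal V(\mathcal D-\mathcal D_0)\|^2\le6k\Gamma. \tag{10}
$$

### C.4 Fisher information

The law of $U$ given $A=a$ has density
$$
g_u(a)=\mathbb E\big[e^{\langle a,Y\rangle-\|a\|^2/2}\,\big|\,U=u,\ A=0\big]
$$
with respect to its law at $a=0$. For almost every $u$ this function is positive and smooth, and $\nabla\log g_U(A)=\widehat\Xi$.

The map $Z\mapsto\widetilde X$ is bounded, is smooth off a set of codimension at least two, and has a square-integrable Jacobian. So (S1) applies to the posterior of $Z$ given $(U,V)$. The score of this posterior is $-Z+\mathcal D^{\mathsf T}\mathcal V^{\mathsf T}\widehat\Xi$, and $\mathbb E[\widehat\Xi\mid Z,V]=0$. By (S1) and the concavity of $\log\det$,
$$
I(Z;U\mid V)\le\tfrac12\log\det(I+\bar J),\qquad \bar J=\mathbb E[\mathcal D^{\mathsf T}\mathcal V^{\mathsf T}\mathsf J(A)\mathcal V\mathcal D].
$$
This is a form of Efroimovich's inequality [18].

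Define $J_0$ like $\bar J$, with $\mathcal D_0$ in place of $\mathcal D$. Then $\operatorname{tr}J_0\le N\Gamma$. For $\epsilon>0$ we have $\bar J\preceq(1+\epsilon)J_0+(1+1/\epsilon)P$, where $P\succeq0$ has trace at most $6k\Gamma$ by (10). Taking $\epsilon=\sqrt{k/N}$ gives
$$
\log\det(I+\bar J)\le\log\det(I+J_0)+10\sqrt{kN}\,\Gamma. \tag{11}
$$

### C.5 The Fisher information cannot align with the weights

The $j$th diagonal block of $J_0$ is $p_jS_j\,\mathbb E[T_j]\,S_j$, where
$$
T_j=\mathbb E[V_j^{\mathsf T}\mathsf J_{jj}(A)V_j\mid Z].
$$
We have $0\preceq T_j\preceq I$ and $\mathbb E\operatorname{tr}T_j=N\beta_j$.

Let $\mathcal L$ be a $k$-dimensional space containing the columns of $S_jO(Z)$ for the group of $j$. If an orthogonal matrix $R$ fixes $\mathcal L$ pointwise, then replacing that group's $V_j$ by $V_jR$ changes neither $A$ nor the law of $V_j$. Hence $T_j$ commutes with every such $R$. These matrices include the one acting as $-I$ on $\mathcal L^\perp$, and they act transitively on the sphere of $\mathcal L^\perp$. So $T_j$ preserves $\mathcal L^\perp$ and acts there as a scalar $\tau\in[0,1]$.

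Since $(N-k)\tau\le\operatorname{tr}T_j$, we obtain
$$
T_j\preceq\tfrac1N(\operatorname{tr}T_j+k)\,I+\Pi_{\mathcal L},
$$
where $\Pi_{\mathcal L}$ is the projection onto $\mathcal L$. Thus $\mathbb ET_j\preceq\beta_jI+P_j$ with $P_j\succeq0$ and $\operatorname{tr}P_j=2k$. Fischer's determinant inequality and (11) now give
$$
I(Z;U\mid V)\le\tfrac12\sum_j\log\det(I+p_j\beta_jS_j^2)+6\sqrt{kN}\,\Gamma .
$$
The function $\lambda\mapsto\log(1+p_j\beta_j\lambda)$ is $p_j$-Lipschitz, $p_j$ is independent of $S$, and $\mathbb E\Gamma\le2\Lambda d$. Averaging over $(G,S)$ and using (8) and (9) proves (6). ∎

## Appendix D. Proof of the Lower Bound in Theorem 1

We use $d$ working columns and one spare column. Since $R_\infty\le K$, the spare column costs at most $K/d$ per entry, and the case of a single column is trivial. In D.1–D.4 each row has its own table. Section D.5 converts these tables into a common activation.

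### D.1 Parameters

Let $r_\ell$ be given by (5) with $d=\infty$. For each $\ell<L$, choose a pair within $d^{-1/2}$ of the supremum in (4). By Carathéodory's theorem we may assume that it has at most four atoms, all with $\beta<1$. Give an atom of mass $w$ to $\lfloor wd\rfloor$ columns, and give $(0,0)$ to the remaining columns.

An atom of mass $w$ has $p\le1/w$, and $\psi_\ell(t)\le\frac12\sqrt{\Lambda t}$. So this rounding lowers $\mathbb E\psi_\ell(p\beta)$ by at most $\frac12\sqrt{\Lambda/d}$ per atom. For $\ell=L$, take $p=\beta=1$.

We now have column parameters $(p_{\ell j},\beta_{\ell j})$. Write $(p_\ell,\beta_\ell)$ for those of a uniformly random column. With $\epsilon=K/\sqrt d$,
$$
\mathbb Ep_\ell\le1,\qquad \mathbb E\psi_\ell(p_\ell\beta_\ell)\ge r_{\ell-1}-\epsilon,\qquad \mathbb Ec(\beta_\ell)\le r_\ell-r_{\ell-1}+\epsilon, \tag{12}
$$
where the last inequality is for $\ell<L$.

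**Lemma 1.** *Assume (12). For $\sigma_0,\dots,\sigma_{L-1}\in[0,1]$ and $\sigma_L=0$,*
$$
\Phi(\sigma):=\sigma_0r_0+\sum_{\ell=1}^{L-1}\sigma_\ell\,\mathbb Ec(\beta_\ell)-\sum_{\ell=1}^L\sigma_{\ell-1}(1-\sigma_\ell)\,\mathbb E\psi_\ell(p_\ell\beta_\ell)\le2L\epsilon .
$$

*Proof.* Inserting (12) and summing by parts gives $\Phi(\sigma)\le2L\epsilon-\sum_{\ell=0}^{L-1}r_\ell\,\sigma_{\ell+1}(1-\sigma_\ell)$. ∎

**Lemma 2.** *Fix $t\ge0$. For an $aN\times bN$ submatrix $H$ of $W_\ell$, let $f(H)=\frac12\log\det(I+tHH^{\mathsf T})$. Then $\mathbb E[f(H)\mid S_\ell]\ge ab\,f(W_\ell)$, and*
$$
\mathbb E\max_H\big(Nab\,\psi_\ell(t)-f(H)\big)\le o(N).
$$

*Proof.* The log-determinants of the principal submatrices of a positive definite matrix form a submodular function. By exchangeability, $\mathbb E[f(H)\mid S_\ell]$ is therefore concave in the number of rows, and it vanishes at zero. The same holds for columns. This proves the first claim.

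As a function of $(V_\ell,V'_\ell)$, $f(H)$ is $\|S_\ell\|_{\rm op}\sqrt{tN}$-Lipschitz. It is unchanged by negating a row of $V_\ell$ or a column of $V'_\ell$, so (S2) applies. The largest deviation from the conditional mean, over all $4^N$ submatrices, thus has expectation $O(\sqrt N)$. Finally, $f(W_\ell)/N\to\psi_\ell(t)$ in $L^1$. ∎

### D.2 The tables

Put $D_\ell=\operatorname{diag}(\sqrt{\beta_{\ell j}})$. For $1\le\ell<L$, define
$$
\mathcal E_\ell=\Big\{e\in\mathbb R^d:\sum_j\frac{e_j^2}{1-\beta_{\ell j}}\le d\Big\},\qquad \mathcal Q=\delta\mathbb Z^d\cap[-4d^2,4d^2]^d,\qquad M_\ell=\Big\lceil\frac{d\,|\mathcal Q|\,\delta^d}{\operatorname{vol}\mathcal E_\ell}\Big\rceil .
$$
Choose $\delta\le1/d$ so small that, for every $u$ and $\ell$, the set $(\delta\mathbb Z^d-u)\cap\mathcal E_\ell$ has two properties:

- It has at least $\operatorname{vol}\mathcal E_\ell/(2\delta^d)$ elements.
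- Its uniform law is within $\mathrm{Wass}_2$-distance 1 of the uniform law on $\mathcal E_\ell$.

Also put $M_0=\lceil e^{dr_0}\rceil$.

Each row of layer $\ell\in\{0,\dots,L-1\}$ has $M_\ell$ marks with law $\mathcal N(0,\operatorname{diag}(p_{\ell+1,j}))$. For $\ell\ge1$ it also has $M_\ell$ points, uniform on $\mathcal Q$. All entries are independent. Let $\mathcal T$ denote the collection of all tables.

An input row selects a uniformly random index. A hidden row receiving $y$ computes $u=yD_\ell$ and selects the first index whose point lies in $u+\mathcal E_\ell$, or index 1 if there is none. Each row outputs its selected mark, rounded coordinatewise toward zero onto a finite set, with mean squared error at most 1 per row. Selection never looks at the marks. The selected marks are therefore i.i.d. Gaussian, and (2) holds.

A *path* $m$ chooses one index for each row of each of these layers. Let $m^*$ be the path actually selected. Write $x_\ell(m)$ and $z_\ell(m)$ for the matrices of unrounded marks and of points along $m$, with $z_L(m):=Y_L$. Define the residuals
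$$
e_\ell(m)=z_\ell(m)-W_\ell\,x_{\ell-1}(m)\,D_\ell .
$$

**Lemma 3.** *On an extended probability space, $e_\ell(m^*)=g_\ell+\tilde e_\ell$, where $\mathbb E\|\tilde e_\ell\|^2\le KN$, and $g_\ell$ is standard Gaussian and independent of $(W_\ell,x_{\ell-1}(m^*))$.*

*Proof.* Consider a row of layer $\ell<L$, with selected point $z$. If $\|u\|\le2d^2$, then $u+\mathcal E_\ell$ lies in the cube, and the search fails with probability at most $e^{-d/2}$. On success, $z-u$ is uniform on $(\delta\mathbb Z^d-u)\cap\mathcal E_\ell$. In all cases $\|z-u\|\le4d^{5/2}+\|u\|$.

A radial coupling puts the uniform law on $\mathcal E_\ell$ within a bounded $\mathrm{Wass}_2$-distance of $\mathcal N(0,I-D_\ell^2)$. So, conditionally on everything up to $Y_\ell$, we can couple $z-u$ to $\zeta\sim\mathcal N(0,I-D_\ell^2)$ with mean squared error at most
$$
K+Kd\,\|u\|^2\,\mathbf 1\{\|u\|>2d^2\}\le K+K\|u\|^4/d^3 .
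$$
A row of $V_\ell$ is uniform on the sphere, which gives $\mathbb E\|u\|^4\le Kd^2$. The average error is therefore at most $K$.

Take $g_\ell=\Xi_\ell D_\ell+\zeta$, with $\zeta$ constructed independently for each row and $\zeta=0$ for $\ell=L$. The remaining error comes from rounding the marks and has mean square at most $\Lambda N$. ∎

### D.3 Summing over competing paths

Let $w(m)=\exp(-\frac12\sum_\ell\|e_\ell(m)\|^2)$. These weights are functions of $(Y_L,W,\mathcal T)$. Using them as a trial posterior gives
$$
\mathsf H(m^*\mid Y_L,W,\mathcal T)\le\mathbb E\log\sum_m\frac{w(m)}{w(m^*)} .
$$
Classify paths by the sets $\Omega_\ell$ of rows in which they differ from $m^*$, with $\Omega_L=\emptyset$. Let $\mathcal Z_\Omega$ be the part of the sum belonging to $\Omega=(\Omega_\ell)$. Let $\mathcal F$ be generated by the weights, the noises, $m^*$ and the selected table entries. By Jensen's inequality,
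$$
\mathsf H(m^*\mid Y_L,W,\mathcal T)\le NL\log2+\mathbb E\max_\Omega\log\mathbb E[\mathcal Z_\Omega\mid\mathcal F]. \tag{13}
$$

Given $\mathcal F$, the unselected entries are independent, and the marks keep their law. Each point is either unconstrained or conditioned to avoid $u+\mathcal E_\ell$. That set covers at most half of $\mathcal Q$, so each value has probability at most $2/|\mathcal Q|$. Different residuals $e_\ell(m)$ involve disjoint unselected entries, so the expectation factors over layers.

*Rows in $\Omega_\ell$.* We use
$$
\sum_{z\in\delta\mathbb Z}e^{-(z-a)^2/2}\le1+\frac{\sqrt{2\pi}}\delta,\qquad \operatorname{vol}\mathcal E_\ell\ge\frac{(2\pi e)^{d/2}}{K\sqrt d}\,e^{-d\,\mathbb Ec(\beta_\ell)},
$$
the second by Stirling's formula. Sum over the index of such a row and average over its point. Whatever the previous marks are, the row contributes at most
$$
\frac{2M_\ell}{|\mathcal Q|}\Big(1+\frac{\sqrt{2\pi}}\delta\Big)^d\le Kd^{3/2}\,e^{d\,\mathbb Ec(\beta_\ell)-d/2}.
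$$

*Rows outside $\Omega_\ell$.* Let $H_\ell$ be the submatrix of $W_\ell$ with rows $\Omega_\ell^c$ and columns $\Omega_{\ell-1}$. Put
$$
\Sigma_{\ell j}=I+p_{\ell j}\beta_{\ell j}H_\ell H_\ell^{\mathsf T},\qquad v_{\ell j}=e_\ell(m^*)_{\Omega_\ell^c,j}+\sqrt{\beta_{\ell j}}\,H_\ell\,x_{\ell-1}(m^*)_{\Omega_{\ell-1},j},
$$
and $q_\ell=\sum_jv_{\ell j}^{\mathsf T}\Sigma_{\ell j}^{-1}v_{\ell j}$. After integration over the Gaussian marks in $\Omega_{\ell-1}$, these rows contribute exactly $e^{-q_\ell/2}\prod_j(\det\Sigma_{\ell j})^{-1/2}$.

There are at most $M_0^{|\Omega_0|}$ choices of input indices. Altogether,
$$
\begin{aligned}
\log\mathbb E[\mathcal Z_\Omega\mid\mathcal F]\le{}&KLN\sqrt d+\tfrac12\sum_{\ell=1}^L\big(\|e_\ell(m^*)\|^2-q_\ell-d|\Omega_\ell|\big)\\
&+d|\Omega_0|r_0+d\sum_{\ell=1}^{L-1}|\Omega_\ell|\,\mathbb Ec(\beta_\ell)-\tfrac12\sum_{\ell,j}\log\det\Sigma_{\ell j}.
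\end{aligned}\tag{14}
$$

### D.4 Bounding the maximum

Apply Lemmas 1 and 2 with $\sigma_\ell=|\Omega_\ell|/N$. The expected maximum of the second line of (14) is then at most $2LNd\epsilon+o(N)$.

For the first line, define $q_\ell^\circ$ like $q_\ell$, with $g_\ell$ in place of $e_\ell(m^*)$. It is chi-squared with $d|\Omega_\ell^c|$ degrees of freedom. A union bound over the $4^N$ choices of $(\Omega_{\ell-1},\Omega_\ell)$ gives
$$
\mathbb E\max_\Omega\big|q_\ell^\circ-d|\Omega_\ell^c|\big|\le KN\sqrt d .
$$
Since $\Sigma_{\ell j}\succeq I$, we have $q_\ell\ge q_\ell^\circ-2\sqrt{q_\ell^\circ}\,\|\tilde e_\ell\|$. Lemma 3 and Cauchy–Schwarz now give
$$
\mathbb E\max_\Omega\big(d|\Omega_\ell^c|-q_\ell\big)\le KN\sqrt d,\qquad \mathbb E\|e_\ell(m^*)\|^2\le Nd+KN\sqrt d .
$$
So the right side of (13) is at most $KLN\sqrt d+o(N)$.

Let $\bar{\mathcal T}$ be the rounded tables of the hidden layers. The input indices $m_0^*$ and the input tables affect $Y_L$ only through $X_0$. The hidden tables affect it only through $\bar{\mathcal T}$. Hence
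$$
I(X_0;Y_L\mid W,\bar{\mathcal T})\ge I(m_0^*;Y_L\mid W,\mathcal T)\ge Nd\,R_\infty-KLN\sqrt d-o(N). \tag{15}
$$

### D.5 One activation for all rows

A rounded table of layer $\ell$ takes finitely many values. It can therefore be written as $\tau_\ell(\upsilon)$, with $\tau_\ell$ a step function and $\upsilon$ uniform on $\mathbb R/\mathbb Z$.

Set the spare column of every $X_\ell$ to zero. Give that column biases $b$ uniform on $[0,b_{\max}]$, and give the other columns zero bias. In the spare column, a row then receives $b+\xi$, where $\xi$ is its noise. Let the activation use the table $\tau_\ell((b+\xi)/b_{\max}\bmod1)$.

This is a single deterministic map, independent of $N$. The resulting tables have the required law and are independent of the input, the weights and the working noise. As $b_{\max}\to\infty$, the table equals $\tau_\ell(b/b_{\max})$ with probability tending to one. By Fano's inequality we can fix $b_{\max}$ so that $\mathsf H(\bar{\mathcal T}\mid B)\le NL$. Then $I(X_0;Y_L\mid W,B)$ is at least the left side of (15) minus $NL$. ∎

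## Appendix E. Proofs of Theorems 2–4

### E.1 Proof of Theorem 2

The maximum defining $\kappa$ is attained at some $t_*>0$, because $\psi(t)^2/t$ tends to zero at both ends. Cauchy–Schwarz and $c(\beta)\ge\beta/2$ give
$$
\mathbb E\psi(p\beta)\le\sqrt{\kappa/2}\ \mathbb E\sqrt{p\beta}\le\sqrt{\kappa\,\mathbb Ec(\beta)} .
$$
Writing $F=F_{\ell,\infty}$, it follows that $F(r)+F(r)^2/\kappa\le r$. In particular, the iterates of $F$ tend to zero.

For the other direction, take $(p,\beta)=(1/\theta,\,t_*\theta)$ with probability $\theta$, and $(0,0)$ otherwise. Then $x:=\mathbb E\psi(p\beta)=\theta\psi(t_*)$ and $\mathbb Ec(\beta)=x^2/\kappa+O(x^3)$. For small $r$, choose $\theta$ so that these two quantities sum to $r$. We obtain
$$
F(r)=r-r^2/\kappa+O(r^3).
$$
Thus $1/F(r)-1/r\to1/\kappa$ as $r\to0$. Summing along the recursion proves (a).

If $p\le d$, then $\mathbb E\psi(p\beta)\le\frac{sd}2\mathbb E\beta\le sd\,\mathbb Ec(\beta)$. Hence $F_{\ell,d}(r)\le\frac{sd}{1+sd}\,r$, which is the first claim of (b). For the second, use this bound on $\lfloor L/2\rfloor$ layers and part (a) on the layers nearest the output. ∎

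### E.2 Proof of Theorem 3

(a) Write $r=\frac12\log(1+x)$, and put $\beta_0=x/(1+s+x)$ and $x'=s\beta_0$. Then
$$
\psi(\beta_0)+c(\beta_0)=r,\qquad \frac{x'}{1+x'}=\eta\,\frac x{1+x}.
$$
This is the Gaussian information bottleneck curve [14]. We claim that $F_{\ell,d}(r)=\psi(\beta_0)$ if $d=1$ or $x'\ge4$. The pair $(1,\beta_0)$ attains this value. A pair with $\mathbb E\beta\ge\beta_0$ does no better, because $c$ is convex.

Suppose $\mathbb E\beta\le\beta_0$. For $d=1$, concavity gives $\mathbb E\psi(p\beta)\le\psi(\beta_0)$. For $x'\ge4$, consider $f(u)=\frac12\log(1+u^2)$, which is convex on $[0,1]$ and concave afterward. Its tangent at $\sqrt{x'}$ has intercept $\frac12\log(1+x')-\frac{x'}{1+x'}\ge0$, so it lies above $f$ on $[0,\infty)$. Since $\mathbb E\sqrt{sp\beta}\le\sqrt{x'}$, we again get $\mathbb E\psi(p\beta)\le\psi(\beta_0)$.

Start from $x=s$. The successive values of $x/(1+x)$ are $\eta,\eta^2,\dots,\eta^L$, and all the values of $x$ are at least 4 when $\eta^L\ge4/5$. So $R_d=-\frac12\log(1-\eta^L)$. The stated linear design attains this value.

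(b) In a linear design the observer can undo the rotations. What remains is $N$ independent copies of the chain $y_\ell=\sqrt s\,x_{\ell-1}+\xi_\ell$, $x_\ell=y_\ell\Theta_\ell$ in $\mathbb R^d$. Replacing the input by a centered Gaussian with the same second moments preserves the energies and does not decrease the information. We reduce to diagonal chains by majorization, as in [19].

Let $p_{\ell1}\ge\dots\ge p_{\ell d}$ be the eigenvalues of the covariance of $x_{\ell-1}$. They sum to at most $d$. After whitening, the cross-covariance of $x_0$ and $y_L$ is a product of contractions and of $L$ matrices with squared singular values $sp_{\ell j}/(1+sp_{\ell j})$. By (S3), the information per row is at most
$$
-\tfrac12\sum_j\log\Big(1-\prod_\ell\frac{sp_{\ell j}}{1+sp_{\ell j}}\Big)\le\sum_j\chi(\bar p_j),\qquad \chi(p)=-\tfrac12\log\Big(1-\Big(\frac{sp}{1+sp}\Big)^L\Big).
$$
Here $\bar p_j$ is the average of $p_{\ell j}$ over $\ell$, and we used the concavity of $\log\frac{sp}{1+sp}$. Thus $C_d^{\rm lin}\le\sup_p\chi(p)/p$. Conversely, for rational $p\ge1$ and suitable $d$, using a fraction $1/p$ of the columns attains $\chi(p)/p$.

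With $u=(sp/(1+sp))^L$,
$$
L\,\frac{\chi(p)}p=\frac s2\,L(u^{-1/L}-1)\log\frac1{1-u}.
$$
For $L\ge2$ the right side extends continuously to $[0,1]$. It decreases to $\frac s2\log u\,\log(1-u)$ as $L\to\infty$, uniformly by Dini's theorem. The limit is largest at $u=1/2$, which corresponds to $p\ge1$ for large $L$. This gives the constant $\frac s2(\log2)^2$. Finally, taking $t=4/s$ shows that $\kappa\ge\frac s8(\log5)^2>\frac s2(\log2)^2$. ∎

### E.3 Proof of Theorem 4

*Converse.* Rescale the channel matrices by $\sqrt{s/n}$, identify $\mathbb C^n$ with $\mathbb R^N$ for $N=2n$, and normalize signal energy and noise variance to one per real entry. A code of block length $d$ gives a network with $k=1$ and $\mathbb E\|X_\ell\|^2\le Nd$.

Theorem 5 holds with Haar unitary factors when $k=1$, because its proof uses invariance in only two places. In C.1, $V'_jX_{:j}$ is still uniform on a sphere. In C.5, take $\mathcal L$ to be a complex line. Its stabilizer $U(n-1)$ contains $-I$ and is transitive on the sphere of $\mathcal L^\perp$. The only change is that $\operatorname{tr}P_j=4$.

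Appendix B now applies with $F_{\ell,\infty}$, without truncating $p$. The error in (6) does not depend on the block length. Fano's inequality gives $C_n^{\rm relay}\le2n(R_\infty+o(1))$.

*Achievability.* We use noisy network coding [7, Thm. 1], with the gains included in the destination's output as in [8]. Let $\mathsf Q$ be a time-sharing variable, given which the nodes use independent inputs and local test channels $y\mapsto\hat y$. Every rate below
$$
\min_\Omega\big[I(x_\Omega;\hat y_{\Omega^c}\mid x_{\Omega^c},W,\mathsf Q)-I(y_\Omega;\hat y_\Omega\mid x,\hat y_{\Omega^c},W,\mathsf Q)\big]
$$
is achievable. Here $\Omega$ ranges over sets of nodes containing the source but not the destination, and $\hat y=y$ at the destination.

Let $\mathsf Q=(p_\ell,\beta_\ell)_\ell$ have finite range and satisfy (12) with $\epsilon$ arbitrarily small. Use Gaussian inputs of normalized power $p_\ell$. Take $\hat y=\sqrt{\beta_\ell}\,y+\sqrt{1-\beta_\ell}\,\zeta$, with $\zeta$ an independent copy of the noise. Let $\Omega_\ell$ be the part of $\Omega$ in layer $\ell$, and define $H_\ell$ as in D.3. The bracket equals
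$$
\sum_{\ell=1}^L\mathbb E\log\det(I+p_\ell\beta_\ell H_\ell H_\ell^*)-2\sum_{\ell=1}^{L-1}|\Omega_\ell|\,\mathbb Ec(\beta_\ell).
$$
The first claim of Lemma 2 uses only exchangeability, so it holds for complex matrices. The bracket is therefore at least $2n(r_0-\Phi(\sigma))-o(n)$, uniformly in $\Omega$, with $\sigma_0=1$ and $\sigma_\ell=|\Omega_\ell|/n$. Apply Lemma 1 and let $\epsilon\to0$. ∎
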